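\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newcommand{\bits}{\{0,1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\tr}{\operatorname{tr}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{Sharper Bounds for 2-Query Locally Decodable Codes and\\ 2-Server Private Information Retrieval with Few Probes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study one-round 2-server \emph{private information retrieval} on $n$-bit databases, where the user reads $b_s$ of the $\ell_s$ bits returned by server $s\in\bits$. Let
$$
u_s=\sum_{k=0}^{b_s}\binom{\ell_s}{k},\qquad u=\max(u_0,u_1),\qquad \lambda=1+|\ln(u_1/u_0)|.
$$
For constant advantage and $n/u$ above a constant, we show that the queries need $\Omega(\lambda n/u)-\log u$ bits. The same bound holds for the logarithm of the length of a non-adaptive 2-query \emph{locally decodable code} with constant noise rate. No linearity is assumed. Wehner and de Wolf proved a bound of order $n/(2^bu)$ with $b=\max(b_0,b_1)$. We remove their factor $2^b$ and gain the factor $\lambda$, which is optimal for $b_0=b_1=1$. For perfectly private schemes our bound extends to any number of rounds, at a cost of $O(4^{b_0+b_1})$.

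We also show that for fixed $b$ no polynomial improvement is possible. From a recent distributed point function of Ball, Podolskii and Prior, we build schemes that read $b$ bits of each answer and communicate $n^{1/(b+1)+o(1)}$ bits. This determines the communication exponent for every fixed $b$, and answers a question of Wehner and de Wolf in the negative.
\end{abstract}

\section{Introduction}

\subsection{Locally decodable codes}

A 2-query locally decodable code (LDC) maps a message $x\in\bits^n$ to $m$ symbols of $\ell$ bits each. Any bit $x_i$ can be predicted from two of the symbols, even after a constant fraction of them has been corrupted. The basic problem is to find the least possible $m$. Throughout the introduction, the noise rate and the decoder's advantage are constants.

Katz and Trevisan~\cite{kt} proved a bound that is roughly quadratic in $n/\ell$. For constant $\ell$ the length is exponential. This was shown by Goldreich et al.~\cite{gkst} for linear codes and by Kerenidis and de Wolf~\cite{kdw} in general. For large $\ell$ there are much shorter codes~\cite{dg,bpp}, so an exponential bound needs some restriction on the decoder.

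Suppose the decoder reads only $b$ bits of each of its two symbols, and put $u=\sum_{k\le b}\binom{\ell}{k}$. Up to an additive $\log u$, Goldreich et al.\ showed $\log m=\Omega(n/u)$ for linear codes. The main theorem of Wehner and de Wolf~\cite{wdw} is the bound $\log m=\Omega(n/(2^bu))$ for all codes. They avoid the factor $2^b$ for special decoders, such as those that output a parity.

We allow different numbers $b_0,b_1$ of bits to be read from the two symbols, and these bits may be chosen adaptively. With $u$ and $\lambda$ as in the abstract, we prove
\begin{equation}\label{eq:intro}
\log m\ \ge\ \Omega(\lambda n/u)-\log u
\end{equation}
whenever $n/u$ exceeds a suitable constant. This improves the theorem of~\cite{wdw} in two ways.

First, the factor $2^b$ is gone for every decoder. Take for instance $\ell=\log n$ and $b_0=b_1=\ell/4$. Then neither $n/(2^bu)$ nor even $n/2^\ell$ exceeds 1 for large $n$, whereas~\eqref{eq:intro} gives $m=2^{\Omega(n^{0.18})}$. Second, when $u_0$ and $u_1$ are far apart, the bound exceeds $n/u$ by an unbounded factor. It then also improves on~\cite{gkst} for linear codes. For fixed $b_0<b_1$ the gain is $\Theta(\log\ell)$.

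The proof has two steps. We turn the decoder into matrices whose row variance and column variance are governed separately by $u_1$ and $u_0$. We then bound a random signed sum of these matrices, keeping the two variances apart. Matrix Khintchine inequalities are an established tool for LDC lower bounds, see for example~\cite{agkm}. Our rescaling of the matrices resembles the degree regularization of Hsieh, Kothari and Mohanty~\cite{hkm}.

\subsection{Private information retrieval}

In 2-server private information retrieval (PIR), both servers hold $x\in\bits^n$, and a user wants to learn $x_i$ while hiding $i$ from each of them. Chor et al.~\cite{cgks} introduced the problem. Their cube scheme communicates $O(n^{1/3})$ bits, and a variant of it reads just three bits of each answer~\cite{wdw}. Dvir and Gopi~\cite{dg} reduced the communication to $n^{o(1)}$, and Ball, Podolskii and Prior~\cite{bpp} recently reached $2^{O((\log\log n)^2)}$. These two schemes read an unbounded number of answer bits. In the latter, one answer is far shorter than the other, which is a reason to treat the two servers separately.

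For unrestricted reading, Wehner and de Wolf showed that $(5-o(1))\log n$ bits of communication are necessary. As reported in~\cite{bpp}, Lee~\cite{lee} has raised the constant to 6. We have not seen that work, and we claim no novelty for the case of two equally long answers that are read in full.

Our results on PIR are as follows, where $t$ is the query length.
\begin{itemize}
\item In one-round schemes, $t$ obeys the bound~\eqref{eq:intro}. For example, if the answers have $\ell$ and at most $\ell/2$ bits, and $n/2^\ell$ exceeds a constant, then $t=\Omega(\ell n/2^\ell)$.
\item The bounds of~\cite{gkst,kdw,wdw} concern one round. Under perfect privacy ours holds for any number of rounds, with a loss that is constant for fixed $b_0,b_1$.
\item For $b_0=b_1=1$ we give a scheme with $t=O(\lambda n/u)$. So the factor $\lambda$ is exactly right in this case.
\item For fixed $b$ and $\zeta>0$ we give a scheme that reads $b$ bits of each $\ell$-bit answer and has $t=O((1+n/\ell^b)\ell^\zeta)$. It uses one theorem of~\cite{bpp} as a black box.
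\end{itemize}
For equal answer lengths and fixed $b_0=b_1=b$, our one-round bound gains only a constant factor over~\cite{wdw}. The last item shows that no power of $\ell$ can be gained there. Wehner and de Wolf suggested that $t=\Omega(n/\ell^{\lceil b/2\rceil})$ might hold, which would make the cube scheme optimal for $b=3$. That bound fails for every $b\ge2$, and three bits per answer suffice for communication $n^{1/4+o(1)}$.

\section{Preliminaries}

We write $\log$ for the binary logarithm, and $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. The notation $A\preceq B$ means that $B-A$ is positive semidefinite. A function $f:\bits^{\ell_0}\times\bits^{\ell_1}\to\bits$ \emph{uses $(b_0,b_1)$ bits} if it has a decision tree that reads at most $b_s$ bits of argument $s$ on every path. As above,
$$
u_s=\sum_{k=0}^{b_s}\binom{\ell_s}{k},\qquad u=\max(u_0,u_1),\qquad \lambda=1+|\ln(u_1/u_0)|.
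$$

\begin{definition}
A map $C:\bits^n\to(\bits^\ell)^m$ is a \emph{$(2,\delta,\eps)$-LDC using $(b_0,b_1)$ bits} if it has a decoder of the following kind. From $i\in[n]$ and its coins, the decoder picks positions $j_0,j_1$ and a function $f$ that uses $(b_0,b_1)$ bits. For all $x$ and $i$, and every $y$ that differs from $C(x)$ in at most $\delta m$ symbols, $\Pr[f(y_{j_0},y_{j_1})=x_i]\ge1/2+\eps$.
\end{definition}

We work with a generous version of the smooth codes of~\cite{kt}. It gives each query its own table, and asks for correctness only on average.

\begin{definition}
A \emph{$(c,\eps)$-smooth code using $(b_0,b_1)$ bits} consists of maps $C_s:\bits^n\to(\bits^{\ell_s})^{m_s}$ and distributions $\mu_s$ on $[m_s]$ for $s\in\bits$, together with a decoder. From $i\in[n]$ and its coins, the decoder picks $j_0\in[m_0]$, $j_1\in[m_1]$ and a function $f$ that uses $(b_0,b_1)$ bits. We require:
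\begin{enumerate}
\item For uniform $x$ and $i$, $\Pr[f(C_0(x)_{j_0},C_1(x)_{j_1})=x_i]\ge1/2+\eps$.
\item For every $i$, $s$ and $j$, $\Pr[j_s=j]\le c\,\mu_s(j)$.
\end{enumerate}
\end{definition}

\begin{lemma}[after Katz and Trevisan]\label{lem:kt}
A $(2,\delta,\eps)$-LDC of length $m$ using $(b_0,b_1)$ bits gives a $(3/\delta,\eps)$-smooth code using $(b_0,b_1)$ bits, with $m_0=m_1=m$.
\end{lemma}

\begin{proof}
Take $C_0=C_1=C$ and uniform $\mu_s$. For given $i$, fewer than $\delta m$ positions are queried with probability above $2/(\delta m)$. Replace a query to such a position by a uniformly random query, and treat its answer as the zero string. This simulates the old decoder on a word with fewer than $\delta m$ corruptions. Now $\Pr[j_s=j]\le2/(\delta m)+1/m\le3/(\delta m)$.
\end{proof}

\begin{definition}
In a \emph{2-server PIR scheme}, a randomized user with input $i\in[n]$ exchanges messages with two deterministic servers that hold $x\in\bits^n$. The order and lengths of the messages are fixed. The messages to server $s$ form its \emph{query} $q_s\in\bits^{t_s}$, and its replies form its \emph{answer} of $\ell_s$ bits.
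\begin{enumerate}
\item The scheme has \emph{advantage} $\eps$ if the user outputs $x_i$ with probability at least $1/2+\eps$, for all $x$ and $i$.
\item It is \emph{$\eta$-private} if for all $x$ and $s$, the distributions of $q_s$ for any two indices are within total variation distance $\eta$. Privacy is \emph{perfect} if $\eta=0$.
\item It \emph{uses $(b_0,b_1)$ bits} if, whatever the replies are, the user reads at most $b_s$ bits of the answer of server $s$.
\end{enumerate}
The scheme has \emph{one round} if both queries are sent in full before any reply.
\end{definition}

\section{Random Signed Sums of Unbalanced Matrices}

The usual noncommutative Khintchine inequality~\cite{lp} involves only the larger of the row and column variances. We need a form that benefits from a gap between them. It serves here as a tool, and we make no claim of priority for it. The proof is the standard one by integration by parts (see~\cite{vh}), with each term estimated separately.

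\begin{lemma}\label{lem:khin}
Let $B_1,\dots,B_n$ be real $d\times d'$ matrices with $\sum_iB_iB_i^T\preceq\alpha I$ and $\sum_iB_i^TB_i\preceq\beta I$, where $\alpha\ge\beta>0$. Put $R=\min(d,d')$ and $L=\ln(\alpha/\beta)$. For independent uniform signs $\xi_i$,
$$
\Big(\E\Big\|\sum_i\xi_iB_i\Big\|\Big)^2\le5\alpha\Big(1+\frac{4\ln R}{1+L}\Big).
$$
\end{lemma}

\begin{proof}
Let $X=\sum_ig_iB_i$ with independent standard Gaussians $g_i$, and let $M_p=\E\tr(XX^T)^p$. Taking traces in the hypotheses gives $M_1\le R\alpha$. Pad the matrices with zeros to make them square, which changes neither the hypotheses nor $M_p$.

Let $p\ge2$ and write $(XX^T)^p=XW$, where $W=X^TX\cdots X^T$ has $2p-1$ factors. Gaussian integration by parts gives
$$
M_p=\sum_i\E\tr\Big(B_i\frac{\partial W}{\partial g_i}\Big)=\sum_{h=0}^{2p-2}\E\,Z_h,
$$
where $Z_h$ collects the terms in which factor $h+1$ of $W$ is differentiated. Fix $X$, with singular value decomposition $U\operatorname{diag}(\sigma)V^T$. Put
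$$
D_i=U^TB_iV,\qquad w_{jk}=\sum_i(D_i)_{jk}^2,\qquad s_j=\sigma_j^{2p-2},\qquad S=\sum_js_j,\qquad\theta=\frac{h}{2p-2}.
$$
Then, with $0^0=1$,
$$
Z_h=\sum_{j,k}w_{jk}\,s_j^{1-\theta}s_k^\theta\quad(h\text{ even}),\qquad
Z_h=\sum_{j,k}\sum_i(D_i)_{jk}(D_i)_{kj}\,s_j^{1-\theta}s_k^\theta\quad(h\text{ odd}).
$$
The matrix $w$ has row sums at most $\alpha$ and column sums at most $\beta$. For even $h$, H\"older's inequality therefore gives
$$
Z_h\le(\alpha S)^{1-\theta}(\beta S)^\theta=\alpha e^{-L\theta}S.
$$
For odd $h$, Cauchy--Schwarz bounds the sum over $i$ by $\sqrt{w_{jk}w_{kj}}$. By Cauchy--Schwarz again, these numbers have row and column sums at most $\sqrt{\alpha\beta}$. So H\"older's inequality gives $Z_h\le\sqrt{\alpha\beta}\,S=\alpha e^{-L/2}S$.

Both $\int_0^1e^{-L\theta}d\theta$ and $e^{-L/2}$ are at most $2/(1+L)$. Since $\E S=M_{p-1}$, summing over $h$ yields
$$
M_p\le\alpha\Big(1+(p-1)\int_0^1e^{-L\theta}d\theta+(p-1)e^{-L/2}\Big)M_{p-1}
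\le\alpha\Big(1+\frac{4(p-1)}{1+L}\Big)M_{p-1}.
$$
Iterating up to $p=1+\lfloor\ln R\rfloor$, we get $(\E\|X\|)^2\le M_p^{1/p}\le e\alpha(1+4\ln R/(1+L))$. Finally, write $g_i=\xi_i|g_i|$. Jensen's inequality gives $\E\|\sum_i\xi_iB_i\|\le\sqrt{\pi/2}\,\E\|X\|$, and $\pi e/2<5$.
\end{proof}

\section{Lower Bounds for Codes with Few Probes}

\subsection{From a smooth code to matrices}

\begin{lemma}\label{lem:matrices}
For a $(c,\eps)$-smooth code using $(b_0,b_1)$ bits, there are vectors $\Phi_s(x)$ of dimension at most $m_su_s$, and matrices $A_1,\dots,A_n$ independent of $x$, such that
\begin{enumerate}
\item $\|\Phi_s(x)\|^2=u_s$ for all $x$ and $s$;
\item $\|A_i^T\Phi_0(x)\|^2\le c$ and $\|A_i\Phi_1(x)\|^2\le c$ for all $x$ and $i$;
\item $\E_x\sum_i(-1)^{x_i}\Phi_0(x)^TA_i\Phi_1(x)\ge2\eps n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Positions with $\mu_s(j)=0$ are never queried, so we delete them. For $a\in\bits^{\ell_s}$, let $\phi_s(a)$ be the vector of the $u_s$ characters $(-1)^{\sum_{k\in S}a_k}$ with $|S|\le b_s$.

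Let $f$ use $(b_0,b_1)$ bits. The indicator of a leaf of its tree is a function of at most $b_0$ bits of the first argument, times a function of at most $b_1$ bits of the second. Hence
$$
(-1)^{f(a,a')}=\phi_0(a)^TF\phi_1(a')
$$
for a $u_0\times u_1$ matrix $F$. For fixed $a$, the vector $F^T\phi_0(a)$ lists the Fourier coefficients of a $\pm1$-valued function of $a'$. Parseval's identity gives $\|F^T\phi_0(a)\|=1$. In the same way $\|F\phi_1(a')\|=1$.

Let block $j$ of $\Phi_s(x)$ be $\sqrt{\mu_s(j)}\,\phi_s(C_s(x)_j)$. This gives item~1. Let block $(j,k)$ of $A_i$ be
$$
\frac{\E[\mathbf 1\{j_0=j,\ j_1=k\}\,F]}{\sqrt{\mu_0(j)\mu_1(k)}},
$$
where the expectation is over the decoder's coins on input $i$. Then $\Phi_0(x)^TA_i\Phi_1(x)$ is the expectation of $(-1)^{\rm output}$, which gives item~3.

Block $k$ of $A_i^T\Phi_0(x)$ equals $\E[\mathbf 1\{j_1=k\}F^T\phi_0(C_0(x)_{j_0})]/\sqrt{\mu_1(k)}$. Its norm is at most $\Pr[j_1=k]/\sqrt{\mu_1(k)}$. Therefore
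$$
\|A_i^T\Phi_0(x)\|^2\le\sum_k\frac{\Pr[j_1=k]^2}{\mu_1(k)}\le c.
$$
The other half of item~2 is symmetric.
\end{proof}

\subsection{The bound on the length}

The matrices $F$ can have large operator norm. Item~2 shows that $A_i$ is nevertheless small on the vectors that come from codewords, and we exploit this by rescaling. The following is our main theorem.

\begin{theorem}\label{thm:main}
Every $(c,\eps)$-smooth code using $(b_0,b_1)$ bits satisfies, for both $s\in\bits$,
$$
\log(m_su_s)\ \ge\ \frac\lambda4\Big(\frac{\eps^2n}{5cu}-1\Big).
$$
\end{theorem}

\begin{proof}
By symmetry assume $u=u_1\ge u_0$. With the matrices of Lemma~\ref{lem:matrices}, define
$$
G_0=\sum_iA_iA_i^T+\frac{cn}{u_0}I,\qquad G_1=\sum_iA_i^TA_i+\frac{cn}{u_1}I,\qquad B_i=G_0^{-1/2}A_iG_1^{-1/2}.
$$
Since $G_1^{-1}\preceq\frac{u_1}{cn}I$ and $\sum_iA_iA_i^T\preceq G_0$, we have
$$
\sum_iB_iB_i^T\preceq\frac{u_1}{cn}I,\qquad\text{and likewise}\qquad\sum_iB_i^TB_i\preceq\frac{u_0}{cn}I.
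$$
Items~1 and~2 give $\|G_s^{1/2}\Phi_s(x)\|^2\le2cn$ for every $x$. So item~3 implies
$$
2\eps n\le\E_x\,\big(G_0^{1/2}\Phi_0(x)\big)^T\Big(\sum_i(-1)^{x_i}B_i\Big)\big(G_1^{1/2}\Phi_1(x)\big)
\le2cn\,\E_x\Big\|\sum_i(-1)^{x_i}B_i\Big\|.
$$
Apply Lemma~\ref{lem:khin} with $\alpha=u_1/(cn)$ and $\beta=u_0/(cn)$. Here $1+L=\lambda$ and $R\le m_su_s$, so
$$
\eps^2n\le5cu\Big(1+\frac{4\ln(m_su_s)}{\lambda}\Big).
$$
Rearrange, and use $\ln(m_su_s)\le\log(m_su_s)$.
\end{proof}

Together with Lemma~\ref{lem:kt} this proves~\eqref{eq:intro}, in the following explicit form.

\begin{corollary}
A $(2,\delta,\eps)$-LDC using $(b_0,b_1)$ bits has length $m$ with
$$
\log m\ \ge\ \frac\lambda4\Big(\frac{\delta\eps^2n}{15u}-1\Big)-\log\min(u_0,u_1).
$$
\end{corollary}

\section{Lower Bounds for 2-Server PIR}

Given a PIR scheme, let $C_s(x)_q$ be the answer of server $s$ to query $q$ on database $x$. These tables have $m_s=2^{t_s}$ positions. It remains to supply a smooth decoder.

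\subsection{One-round schemes}

For one round we use a variant of the reduction of Goldreich et al.~\cite{gkst}.

\begin{theorem}\label{thm:pir}
A one-round, $\eta$-private scheme with advantage $\eps>\eta$ that uses $(b_0,b_1)$ bits satisfies, for both $s\in\bits$,
$$
t_s+\log u_s\ \ge\ \frac\lambda4\Big(\frac{(\eps-\eta)^2n}{10u}-1\Big).
$$
\end{theorem}

\begin{proof}
Let $P_{i,s}$ be the distribution of $q_s$ on index $i$, and put $\mu_s=P_{1,s}$. The decoder draws $q_0,q_1$ as the user does. For each $s$ it aborts with probability $\max(0,1-\mu_s(q_s)/P_{i,s}(q_s))$. After an abort it queries fresh samples of $\mu_0$ and $\mu_1$ and outputs a random bit. Otherwise it follows the user.

An abort has probability at most $2\eta$, so the advantage drops by at most $\eta$. Position $q$ of table $s$ is queried with probability at most $2\mu_s(q)$. Now apply Theorem~\ref{thm:main} with $c=2$.
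\end{proof}

\begin{corollary}
Fix constants $\eps>\eta$, and consider one-round $\eta$-private schemes with advantage $\eps$.
\begin{enumerate}
\item If $\ell_0\le\ell_1/2$ and $n/2^{\ell_1}$ exceeds a large enough constant, then both queries have $\Omega(\ell_1n/2^{\ell_1})$ bits, however the answers are read.
\item If the scheme uses $(b-1,b)$ bits for a fixed $b\ge1$, then its total communication is $\Omega((n\log n)^{1/(b+1)})$.
\end{enumerate}
\end{corollary}

\begin{proof}
For item~1 take $b_s=\ell_s$, so that $u=2^{\ell_1}$ and $\lambda=\Theta(\ell_1)$. For item~2 let $C$ be the total communication, and pad both answers to $C$ bits. Then $u=\Theta(C^b)$ and $\lambda=\Theta(\log C)$, so Theorem~\ref{thm:pir} gives $n=O(C^{b+1}/\log C)$.
\end{proof}

\subsection{Schemes with any number of rounds}

As in the treatment of adaptive decoders in~\cite{kt}, we remove interaction by guessing the bits that the user reads. The difficulty is that privacy says nothing about the queries that follow a wrong guess, and these may reveal $i$. We handle this by averaging over $i$.

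\begin{theorem}\label{thm:rounds}
A perfectly private scheme with any number of rounds and advantage $\eps$ that uses $(b_0,b_1)$ bits satisfies, for both $s\in\bits$,
$$
t_s+\log u_s\ \ge\ \frac\lambda4\Big(\frac{\eps^3n}{60\cdot4^{b_0+b_1}u}-1\Big).
$$
\end{theorem}

\begin{proof}
Let $B=b_0+b_1$. The decoder draws the user's coins and a uniform $B$-bit guess. It simulates the user, answering successive reads with successive bits of the guess. This produces queries $q_0,q_1$ and an output. The guess \emph{passes} if its unused bits are zero and its used bits agree with the corresponding bits of $C_0(x)_{q_0}$ and $C_1(x)_{q_1}$. This test uses $(b_0,b_1)$ bits. The decoder returns the simulated output if the guess passes, and a random bit otherwise.

A reply depends only on $x$ and the messages that precede it. By induction on the reads, a passing guess therefore reproduces the real execution. So for each $x$, $i$ and choice of the user's coins, exactly one guess passes.

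Let $Q_{i,s}$ be the distribution of the simulated $q_s$, which does not depend on $x$. Put $\mu_s=\frac1n\sum_iQ_{i,s}$, and call $q$ \emph{heavy} for $(i,s)$ if $Q_{i,s}(q)>(2/\eps)\mu_s(q)$. We modify the decoder as follows: if either query is heavy, it queries fresh samples of $\mu_0$ and $\mu_1$ and outputs a random bit. It is then smooth with $c=2/\eps+1\le3/\eps$.

For given $s$, each $q$ is heavy for at most an $\eps/2$ fraction of the indices. By privacy, for fixed $x$ the query $q_s$ of the \emph{real} execution is independent of a uniform index $i$. So the real execution has a heavy query with probability at most $\eps$. Replacing the output by a random bit in those executions costs at most $\eps/2$. The decoder thus has average advantage at least $2^{-B}\eps/2$, and Theorem~\ref{thm:main} applies.
\end{proof}

\section{Schemes that Nearly Meet the Bounds}

All schemes in this section have one round and perfect privacy. Sums of bits are taken over $\F_2$.

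\subsection{One bit of each answer}

The next scheme combines the partition queries of Kadhe et al.~\cite{kadhe} with punctured sets, as used by Corrigan-Gibbs and Kogan~\cite{ck}. To keep the queries short we use Baranyai's theorem~\cite{bar}: there is a family of partitions of $[KD]$ into $D$-sets such that every $D$-subset of $[KD]$ occurs in exactly one of them.

\begin{theorem}\label{thm:one}
For $1\le\ell_0\le\ell_1\le n$ there is an error-free scheme with these answer lengths that uses $(1,1)$ bits and has queries of $O\big((n/\ell_1)\log(2\ell_1/\ell_0)\big)$ bits. This is optimal up to a constant factor whenever $n/(\ell_1\log(2\ell_0))$ exceeds a large enough constant.
\end{theorem}

\begin{proof}
Optimality is Theorem~\ref{thm:pir} with $s=0$, $u_0=\ell_0+1$ and $u_1=\ell_1+1$.

For the scheme, write $x$ as a matrix with $\ell_0$ columns, and let $i$ be the row containing the wanted bit. It suffices to obtain the sum of a set $R$ of rows from server~1, and the sum of the rows in $R\triangle\{i\}$ from server~0. If $\ell_1<4\ell_0$, a uniformly random $R$ will do~\cite{cgks}.

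Otherwise let $K=\lfloor\ell_1/\ell_0\rfloor-2\ge2$, and pad the matrix to $KD$ rows with $2\le D=O(n/\ell_1)$. Server~1 receives a uniform partition from Baranyai's family, and an independent uniform pair of disjoint $(D-2)$-sets. It returns the $K+2$ corresponding sums of rows. With probability $1-(D-1)/(KD)$, the user lets $R$ be the part containing $i$. Otherwise $R$ is the first of the two extra sets that avoids $i$. Server~0 receives $R\triangle\{i\}$.

In the first case this is a uniform $(D-1)$-set avoiding $i$. In the second it is, by symmetry, a uniform $(D-1)$-set containing $i$. With the stated probabilities it is a uniform $(D-1)$-set, so the scheme is private. Each query has $O(\log\binom{KD}{D})=O(D\log K)$ bits.
\end{proof}

\subsection{A fixed number of bits of each answer}

We use the perfectly private three-server distributed point function over $\F_2$ of~\cite[Theorem~30]{bpp}.

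\begin{theorem}[Ball, Podolskii and Prior]\label{thm:dpf}
For every $d\ge2$ there is a randomized map from \emph{secrets} $\gamma\in\bits^d$ to triples of \emph{keys} $\kappa_1,\kappa_2,\kappa_3$ of $2^{O(\log^3d)}$ bits, with the following properties. The distribution of each single key is independent of $\gamma$. Each key $\kappa_r$ determines a function $e_r:\bits^d\to\F_2$, and $e_1(j)+e_2(j)+e_3(j)=\mathbf 1\{j=\gamma\}$ for all $j$.
\end{theorem}

The next lemma writes a database bit as one term for server~0 plus $b$ table entries for server~1. The idea of masking the index and then lowering the degree in stages comes from~\cite{bpp}. Their identity leaves a low-degree polynomial in the whole masked index. We need each remaining term to depend on a single block of it.

\begin{lemma}\label{lem:split}
Fix $b\ge1$ and $\zeta>0$. Let $k$ be a multiple of $b$, let $N=2^k$, and cut each $y\in\bits^k$ into equal blocks $y^1,\dots,y^b$. There are a randomized map $\alpha\mapsto\rho$ on $\bits^k$ and a deterministic map $(y,\rho)\mapsto\tau$, with $\rho$ and $\tau$ of $O(N^\zeta)$ bits, such that:
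\begin{enumerate}
\item For each $y$, the distribution of $\tau$ does not depend on $\alpha$.
\item For each $x\in\bits^N$ there are $\F_2$-valued functions $A_x,T_{x,1},\dots,T_{x,b}$ that always satisfy
$$
x_{y\oplus\alpha}=A_x(y,\tau)+\sum_{r=1}^bT_{x,r}(y^r,\rho).
$$
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that $k$ is large. A \emph{selector} for a secret $\gamma$ and two bits $g,h$ draws fresh keys for $\gamma$ by Theorem~\ref{thm:dpf}. It reveals nothing, $\kappa_1$, $\kappa_2$ or $\kappa_3$, according as $(g,h)$ is $(0,0)$, $(1,0)$, $(0,1)$ or $(1,1)$. Let $E(j)$ be $0$, $e_1(j)$, $e_2(j)$ or $e_3(j)$ in these four cases. Then $E$ can be computed from $g$, $h$ and the revealed key. Checking the four cases shows that
\begin{equation}\label{eq:sel}
E(j)=gh\,\mathbf 1\{j=\gamma\}+g\,e_1(j)+h\,e_2(j).
\end{equation}

We run a sequence of selectors. In each one, $g$ and $h$ are functions of $y$, and the secret is determined by $\alpha$ and the earlier keys. The string $\rho$ consists of $\alpha$ and all keys, and $\tau$ consists of the revealed keys. Fix $y$. Given $\alpha$ and all earlier keys, the next revealed key has a fixed distribution. This proves item~1. For item~2, call a quantity \emph{visible} if it can be computed from $x$, $y$ and $\tau$, and write $y_S=\prod_{p\in S}y_p$.

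\medskip\noindent\emph{Step 1: lowering the degree.}
We maintain an identity
\begin{equation}\label{eq:inv}
x_{y\oplus\alpha}=\text{visible}+\sum_{|S|\le d}w_S(\gamma)\,y_S,
\end{equation}
where $\gamma$ consists of $\alpha$ and all keys drawn so far, and the functions $w_S$ are determined by $x$. Initially $\gamma=\alpha$ and $d=k$, and~\eqref{eq:inv} is the multilinear expansion in $y$.

In one stage we run a selector for $\gamma$ and the bits $y_p,y_{p'}$, for every pair $p<p'$. Consider a set $S$ with $|S|\ge2$, and let $K$ be the largest odd integer with $2K\le|S|$. Choose $K$ disjoint pairs in $S$. Let $\pi_r$ be the product of the two variables in pair $r$, and let $E_r$ be the function~\eqref{eq:sel} for that pair. The quantity
$$
M(j)=\sum_{J\subseteq[K],\ |J|>K/2}\ \prod_{r\in J}E_r(j)\prod_{r\notin J}\big(\pi_r+E_r(j)\big)
$$
is visible. By~\eqref{eq:sel} it is also a polynomial in $y$ whose coefficients are determined by $j$, $\gamma$ and the new keys.

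If $j\ne\gamma$, then every $E_r(j)$ is linear in $y$, so every summand has at least $(K+1)/2$ linear factors. If $j=\gamma$, then every $\pi_r+E_r(j)$ is linear. The sum over \emph{all} $J\subseteq[K]$ equals $\prod_r\pi_r$, and each omitted summand has at least $(K+1)/2$ linear factors. In both cases
$$
M(j)=\mathbf 1\{j=\gamma\}\prod_r\pi_r+\big(\text{a polynomial of degree at most }2K-(K+1)/2\big).
$$
Multiply by $w_S(j)$ and by the unpaired variables of $S$, and sum over $j$. This shows that $w_S(\gamma)y_S$ is a visible quantity plus a polynomial of degree at most $|S|-(K+1)/2$. Since $|S|\le2K+3$, that degree is at most $1+\frac34(|S|-1)$.

Treating all such $S$ in this way restores~\eqref{eq:inv}, with the new keys added to $\gamma$ and with $d-1$ multiplied by $3/4$. After a number of stages that depends only on $\zeta$, the ratio $d/k$ is so small that at most $N^{\zeta/2}$ sets have size at most $d$.

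\medskip\noindent\emph{Step 2: separating the blocks.}
Let $\gamma$ be the secret at the end of Step~1. We treat each remaining $S$ with its own selectors. Write $y_S=g_1\cdots g_b$, where $g_r$ depends only on $y^r$. If $b\ge2$, run a selector for $\gamma$ with $g=g_1$ and $h=g_2\cdots g_b$. Multiplying~\eqref{eq:sel} by $w_S(j)$ and summing over $j$ gives
$$
w_S(\gamma)\,g_1\cdots g_b=\text{visible}+w'(\kappa_1)\,g_1+w''(\kappa_2)\,g_2\cdots g_b,
$$
where $w'(\kappa_1)=\sum_jw_S(j)e_1(j)$ and $w''(\kappa_2)=\sum_jw_S(j)e_2(j)$. Repeat this on the last term, now with secret $\kappa_2$. After $b-1$ selectors, every term other than the visible ones depends only on $x$, $\rho$ and one block of $y$. Collecting terms proves item~2.

\medskip\noindent\emph{Lengths.}
Call a string \emph{short} if it has $2^{(\log k)^{O(1)}}$ bits. Keys for a short secret are short, and so is a concatenation of $O(k^2)$ short strings. Key generation is nested only to constant depth, namely the number of stages plus $b-1$. Hence every key is short, and in particular has $N^{o(1)}$ bits. There are $O(k^2+N^{\zeta/2})$ selectors, so $\rho$ and $\tau$ have $O(N^\zeta)$ bits.
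\end{proof}

\begin{theorem}\label{thm:upper}
Fix $b\ge1$ and $\zeta>0$. For all $n$ and all $\ell\ge2b$, there are schemes of both of the following kinds with queries of $O((1+n/\ell^b)\ell^\zeta)$ bits:
\begin{enumerate}
\item an error-free scheme with $\ell_0=\ell_1=\ell$ that uses $(b,b)$ bits;
\item a scheme with advantage $1/4$, $\ell_0=1$ and $\ell_1=\ell$ that uses $(1,b)$ bits.
\end{enumerate}
In both, the bits to be read are chosen before the answers arrive.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:split} with exponent $\zeta/b$ and $k=b\lfloor\log(\ell/b)\rfloor$. Then $N=\Theta(\ell^b)$, and $b$ tables indexed by $\bits^{k/b}$ fit into $\ell$ bits. Cut the database into $\lceil n/N\rceil$ rows of $N$ bits. Each query will contain one item of $O(\ell^\zeta)$ bits per row, tagged with its type. Each answer is the sum of the contributions of the rows. Below, $x$ denotes the row in question.

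Let $i\in\bits^k$ be the wanted position in the target row. The user draws a uniform $\alpha$, sets $y=i\oplus\alpha$, and generates $\rho^*$ and $\sigma^*=(y,\tau)$ as in the lemma. The distribution of $\rho^*$ does not depend on $i$. Neither does that of $\sigma^*$, because $y$ is uniform and item~1 of the lemma holds. We write $\rho$ and $\sigma$ for fresh samples of these two distributions.

\medskip\noindent\emph{Scheme 1.}
An item $\rho$ contributes the $b$ tables $T_{x,r}(\cdot,\rho)$. An item $\sigma$ contributes $A_x(\sigma)$ to every entry of the first table, and zero to the other tables. For the target row, the user sends $\rho^*$ to a random server and $\sigma^*$ to the other. For each other row both servers get the same item, which is a $\rho$ or a $\sigma$ with probability $1/2$ each.

Each server sees independent items from one fixed distribution. The user adds entry $y^r$ of table $r$, over all $r$ and both answers. The other rows cancel, and the target row gives $x_i$ by item~2 of the lemma.

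\medskip\noindent\emph{Scheme 2.}
Items now have the form $\sigma$ or $(\rho,z)$, with $z\in\bits^k$. At server~1, an item $\sigma$ contributes as before, and $(\rho,z)$ contributes the tables $T_{x,r}(\cdot\oplus z^r,\rho)$. At server~0 they contribute the single bits $A_x(\sigma)$ and $\sum_rT_{x,r}(z^r,\rho)$. The user picks a uniform $v\in\bits^k$, and adds the bit of server~0 to entry $v^r$ of each table $r$ of server~1.

For each non-target row, with probability $1/2$ both servers get the same $\sigma$. Otherwise server~1 gets $(\rho,z)$ with a fresh uniform $z$, and server~0 gets $(\rho,v\oplus z)$. Either way the row cancels. For the target row, with probability $1/2$ server~0 gets $\sigma^*$ and server~1 gets $(\rho^*,v\oplus y)$, and the user's sum is $x_i$. Otherwise server~0 gets a fresh $(\rho,z)$, server~1 gets a fresh $\sigma$, and the user outputs a random bit. The success probability is $3/4$. Each server sees independent items, each of which is equally likely to be a $\sigma$ or a $\rho$ with an independent uniform string.
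\end{proof}

\begin{corollary}\label{cor:exponent}
Fix $b\ge1$ and $0<\eps\le1/2$. The least total communication of a perfectly private scheme with advantage $\eps$ that uses $(b,b)$ bits is $n^{1/(b+1)+o(1)}$. This holds for one round and also for an unrestricted number of rounds.
\end{corollary}

\begin{proof}
A scheme with total communication $C$ has $u\le(C+1)^b$, so Theorem~\ref{thm:rounds} gives $n=O(C^{b+1})$. For the upper bound, use Scheme~1 with $\ell=\lceil n^{1/(b+1)}\rceil$ and arbitrarily small $\zeta$.
\end{proof}

For this $\ell$ and $b\ge2$, the bound $t=\Omega(n/\ell^{\lceil b/2\rceil})$ suggested in~\cite{wdw} would require $t=\Omega(n^{2/(b+1)})$. Scheme~1 therefore refutes it.

\section{Conclusion and Open Problems}

We have replaced the bound $n/(2^bu)$ of Wehner and de Wolf by $\lambda n/u$, and extended it to perfectly private interactive schemes with a loss depending on $b_0+b_1$ and the advantage. Once $n/u$ exceeds a large multiple of $\log u$, the one-round bound is tight up to a constant for $b_0=b_1=1$. At advantage $1/4$ it is then tight up to $u^{o(1)}$ for all fixed $b_0,b_1\ge1$.

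Two questions remain. For equal answer lengths and $b_0=b_1\ge2$ we have $\lambda=1$, and we do not know whether a factor such as $\log\ell$ can be gained there as well. We also do not know whether the factor $4^{b_0+b_1}$ in Theorem~\ref{thm:rounds} can be removed, or whether interaction helps when many bits are read.

\end{document}
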